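\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Dc}{D^{\mathrm{c}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}

\title{A short proof of the efficiency of temporal difference learning
for rare event prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Weare proved a central limit theorem for least-squares temporal
difference (LSTD) learning on a finite Markov chain, with a bound on the
\emph{relative} asymptotic variance in which the timescale of the predicted
event does not appear. We give a short, self-contained proof of their theorem,
for every lag time and with the same constants. The difficult step is an
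estimate on differences of the value function. We obtain it by counting in two
ways the passages of the chain from one state to another, with no decomposition
of the reward, no auxiliary chains and no case analysis. We also observe that,
under their rare event assumptions, the relative asymptotic variance is at most
quadratic in the number of states. This order is optimal and improves on their
cubic bound.
\end{abstract}

\section{Introduction}
Many quantities of scientific interest, such as the chance that a molecule
reacts or the mean time until a device fails, concern events that are seldom
observed. One can try to predict them by piecing together many short
trajectories, none of which contains the whole event. Temporal difference (TD)
learning does this by solving a linear system, but when the event is rare that
system is typically very badly conditioned. \citet{CW} showed that the
resulting estimator can nonetheless have small relative error. This article
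gives a simpler proof of their result.

The setting is a Markov chain $X_t$ on $[n]=\{1,\dots,n\}$ with transition
matrix $P$, a reward $R:[n]\to[0,\infty)$, and a nonempty proper subset $D$ of
$[n]$. We assume throughout that $\Dc$ can be reached from every state of $D$,
as it can when $P$ is irreducible. The escape time
$T=\min\{t\ge 0: X_t\notin D\}$ then has finite mean, and the quantity to be
predicted is the value function
\[
u(i)=\E_i\left[\sum_{t=0}^{T}R(X_t)\right].
\]

\subsection{Monte Carlo and temporal difference learning}
A Monte Carlo estimate of $u$ averages the total reward over trajectories run
until time $T$. TD methods \citep{Sutton} work with the Bellman equation
instead. Let $Z_t=X_{t\wedge T}$ be the stopped chain, let $S$ be its
transition matrix, and put $R_D=R\mathbf{1}_D$. Conditioning on the first step
and then iterating gives, on all of $[n]$ and for any integer lag time
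$\tau\ge1$,
\begin{equation}\label{eq:bellman}
u=R_D+Su,\qquad u=\sum_{t=0}^{\tau-1}S^tR_D+S^\tau u .
\end{equation}

The data are $M$ independent copies of $(Z_0,\dots,Z_\tau)$, where $Z_0$ has a
distribution $\mu$ supported in $D$. Let $M_k$ be the number of copies that
start at $k\in D$, and let $\tilde S^t(k,\ell)$ be the fraction of these with
$Z_t=\ell$. The least-squares TD (LSTD) estimator \citep{BB} is the solution
$\tilde u$ of
\begin{equation}\label{eq:lstd}
\tilde u=\sum_{t=0}^{\tau-1}\tilde S^tR_D+\tilde S^\tau\tilde u
\ \text{ on } D,\qquad \tilde u=R\ \text{ on }\Dc .
\end{equation}
It is defined when every $M_k$ is positive and \eqref{eq:lstd} has a unique
solution. Since $\tilde u=u$ on $\Dc$, only states in $D$ need to be considered.

\subsection{Our contributions}
The relative variance bound of \citet{CW}, restated in Theorem~\ref{thm:main},
rests on an inequality for $|u(\ell)-u(k)|$. To prove that inequality (their
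Lemma~2), they split the reward into point masses. For the mass at a state $j$
they introduce a chain stopped at $j$ and a further chain on four states, solve
a linear system for the latter, and estimate the resulting terms. The cases
$j\in\{k,\ell\}$ and $\ell\notin D$ need separate treatment.

Our main contribution is a direct proof of this inequality, in
Lemma~\ref{lem:key}. We recognize the factor multiplying $|u(\ell)-u(k)|$ as
the expected number of passages from $k$ to $\ell$, which is the sum of a
geometric series. The only facts about $u$ that we then need are $u\ge0$ and
$S^\tau u\le u$. The reward plays no further part, and one argument covers all
lag times and all pairs of states.

We also shorten the proof of the central limit theorem. The original goes
through the joint limit law of all entries of
$\tilde S^1,\dots,\tilde S^\tau$ and the derivatives of $u$ with respect to
those entries. An exact formula for $\tilde u-u$ makes both unnecessary.
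Altogether we use only the strong Markov property, optional stopping at a
bounded time, orthogonality of martingale differences, the law of large numbers
and central limit theorem for independent samples, and Slutsky's theorem.

Finally, Theorem~\ref{thm:rare} recovers the $O(n^3)$ bound of \citet{CW} for
rare event problems. One more line improves it to $O(n^2)$.

\subsection{Related work}
The closest work is \citet{CW}. Theorem~\ref{thm:main},
Corollary~\ref{cor:main}, the inequality in Lemma~\ref{lem:key} and the cubic
bound in Theorem~\ref{thm:rare} are due to them. We keep their plan of
combining that inequality with a bound on the variance of the TD error. Our
proof of the latter bound is their conditional variance argument in martingale
form, and we deduce the corollary and the cubic bound as they do. We know of no
other proof of their theorem. The recent review of \citet{WD} discusses it and
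reports the cubic rate.

\citet{CR} had earlier compared TD with Monte Carlo through central limit
theorems. Expressing the error of a plug-in estimator through the empirical
Bellman residual is a standard device; see, for example, \citet{PW}.

The probability of reaching $\ell$ before returning to $k$ was used by
\citet{TVW} to measure the sensitivity of invariant distributions. For a
positive recurrent chain, its product with the invariant probability of $k$ is
the reciprocal of the mean commute time between $k$ and $\ell$; see
\citet[Chapter~2]{AF} and \citet[Section~2]{BL}. Our passage count is a
transient counterpart of that identity. The Harnack inequality
\eqref{eq:harnack} that we combine with it is classical, and a special case
appears at the end of the argument of \citet{CW}. Read as a statement about
passages, Lemma~\ref{lem:key} is a crossing inequality for a nonnegative
supermartingale, of the kind due to \citet{Doob} and \citet{Dubins}. None of
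the results mentioned in this subsection is assumed in our proofs.

\subsection{Notation}
A subscript on $\prob$ or $\E$ gives the initial state. We write
$Y_t=Z_{t\tau}$ for the chain with transition matrix $S^\tau$, and
$T^\tau_k=\min\{t>0:Y_t=k\}$, with $\min\emptyset=\infty$. Let $S_D^\tau$ and
$\tilde S_D^\tau$ be the $D\times D$ blocks of $S^\tau$ and $\tilde S^\tau$.
For the chain $Y$, states in $\Dc$ are absorbing and states in $D$ are
transient. Hence $I-S_D^\tau$ is invertible, and its inverse $G$ counts visits:
\[
G(i,k)=\sum_{t\ge0}(S_D^\tau)^t(i,k)=\sum_{t\ge0}\prob_i[Y_t=k],
\qquad i,k\in D .
\]
For $k\in D$ and $\ell\in[n]\setminus\{k\}$, put
\[
Q^\tau(k,\ell)=\prob_k\left[T^\tau_\ell<T^\tau_k\right].
\]
The definition in \citet{CW} also requires that $\ell$ be reached before
$\Dc\setminus\{\ell\}$. This is automatic, because those states are absorbing.
The \emph{TD error} of a trajectory is
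\[
\delta=\sum_{t=0}^{\tau-1}R_D(Z_t)+u(Z_\tau)-u(Z_0).
\]
It is bounded, and \eqref{eq:bellman} says that $\E_k[\delta]=0$ for every $k$.

\section{An upper bound for relative asymptotic variance}
We now state the main theorem. In the bounds, a summand with zero numerator is
read as $0$, and any other summand with zero denominator as $+\infty$.

\begin{thm}[\citealp{CW}]\label{thm:main}
Let $\mu$ be positive on $D$ and let $i\in D$. Almost surely $\tilde u$ is
defined for all large $M$, and as $M\to\infty$,
\begin{equation}\label{eq:clt}
\sqrt M\,\bigl(\tilde u(i)-u(i)\bigr)\xrightarrow{\mathcal D}
\mathcal N(0,\sigma_i^2),\qquad
\sigma_i^2=\sum_{k\in D}\frac{G(i,k)^2\,\E_k[\delta^2]}{\mu(k)} .
\end{equation}
If $u(i)>0$, so that the relative asymptotic variance is defined, then
\begin{equation}\label{eq:bound}
\frac{\sigma_i^2}{u^2(i)}\le
\sum_{k\in D}\ \sum_{\ell\in[n]\setminus\{k\}}
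\frac{\sum_{t=1}^{\tau}S^t(k,\ell)}{\mu(k)\,Q^\tau(k,\ell)^2}.
\end{equation}
\end{thm}

The numerator can be reduced when reward is collected only on escape, as it is
for a hitting probability.

\begin{cor}[\citealp{CW}]\label{cor:main}
If in addition $R$ vanishes on $D$, then \eqref{eq:bound} holds with
$S^\tau(k,\ell)$ in place of $\sum_{t=1}^\tau S^t(k,\ell)$.
\end{cor}

The proofs are in Appendix~\ref{sec:proofs}. The obstacle is that $G(i,k)$ in
\eqref{eq:clt} can be enormous when escape is rare. It is offset by the
flatness of $u$, through the inequality
\begin{equation}\label{eq:key}
G(i,k)\,Q^\tau(k,\ell)\,|u(\ell)-u(k)|\le u(i).
\end{equation}
To see where this comes from, let $a$ be the probability that $Y$ ever reaches
$\ell$ from $k$, and $b$ the probability that it ever reaches $k$ from $\ell$.
Started at $k$, the chain makes on average
$G(k,k)Q^\tau(k,\ell)=a/(1-ab)$ passages from $k$ to $\ell$. This is large only
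if $a$ and $b$ are both close to $1$. But the ratio $u(\ell)/u(k)$ is confined
to $[b,1/a]$, an interval that contains $1$ and has length $(1-ab)/a$. The
number of passages and the length of the interval are exact reciprocals.

\section{An example}\label{sec:example}
The simple random walk shows how little these bounds can lose. Let $n\ge3$,
$D=\{2,\dots,n-1\}$ and $P(k,k\pm1)=1/2$ for $k\in D$. Take $\tau=1$,
$R=\mathbf 1_{\{n\}}$ and $\mu$ uniform on $D$. For $k\in D$,
\[
u(k)=\frac{k-1}{n-1},\qquad \E_k[\delta^2]=u^2(2),\qquad
G(2,k)=\frac{2(n-k)}{n-1},\qquad Q^1(k,k\pm1)=\frac12 ,
\]
where the formula for $G(2,k)$ is checked by substitution in $G(I-S^1_D)=I$.
With $i=k=2$ and $\ell=1$, the left side of \eqref{eq:key} is
$\frac{n-2}{n-1}u(2)$, so the constant in \eqref{eq:key} cannot be improved.
Moreover \eqref{eq:clt} gives
\begin{equation}\label{eq:example}
\frac{\sigma_2^2}{u^2(2)}=(n-2)\sum_{k\in D}G(2,k)^2
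=\frac{2(n-2)^2(2n-3)}{3(n-1)}\sim\frac43\,n^2,
\end{equation}
while the right side of \eqref{eq:bound} equals $4(n-2)^2$.

\section{Rare event assumptions and upper bound}
To control the growth of \eqref{eq:bound} with $n$, \citet{CW} make three
assumptions, and they show that these allow exponentially long escape times.
The constants $\alpha,c,\beta,C>0$ below do not depend on $n$. Let $\Gamma$ be
the directed graph on $[n]$ with an edge from $k$ to $\ell$ whenever
$S^\tau(k,\ell)\ge c$, and let $d(k,\ell)$ be the least number of edges in a
path from $k$ to $\ell$.

\begin{asmp}[Coverage]\label{a:mu}
$\mu(k)\ge\alpha/n$ for every $k\in D$.
\end{asmp}
\begin{asmp}[Connectivity]\label{a:conn}
$d(k,\ell)<\infty$ for every $k\in D$ and $\ell\in[n]$.
\end{asmp}
\begin{asmp}[Sub-Gaussian tails]\label{a:tail}
$S^t(k,\ell)\le Ce^{-\beta d(k,\ell)^2}$ whenever $k\in D$, $\ell\ne k$ and
$1\le t\le\tau$.
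\end{asmp}

The first term of the minimum in the next theorem gives Theorem~2 of
\citet{CW}. The second term is finite and independent of $n$.

\begin{thm}\label{thm:rare}
If Assumptions \ref{a:mu}--\ref{a:tail} hold, $i\in D$ and $u(i)>0$, then
\[
\frac{\sigma_i^2}{u^2(i)}\le\frac{C\tau}{\alpha}\,n^2\,
\min\left\{n\,e^{(\log c)^2/\beta},\ \sum_{r\ge1}c^{-3r}e^{-\beta r^2}\right\}.
\]
The factor $\tau$ can be omitted if $R$ vanishes on $D$.
\end{thm}

\begin{proof}
Fix $k\in D$ and suppose $d(k,\ell)=r\ge1$. A shortest path from $k$ to $\ell$
in $\Gamma$ does not revisit $k$, so $Q^\tau(k,\ell)\ge c^r$. The $(k,\ell)$
summand in \eqref{eq:bound} is therefore at most
$(C\tau n/\alpha)\,c^{-2r}e^{-\beta r^2}$. The first bound follows because
$c^{-2r}e^{-\beta r^2}\le e^{(\log c)^2/\beta}$ and there are at most $n^2$
summands. For the second, the rows of $S^\tau$ sum to one, so each vertex of
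$\Gamma$ has at most $1/c$ outgoing edges, and at most $c^{-r}$ states $\ell$
have $d(k,\ell)=r$. Now sum over $r$ and $k$. If $R$ vanishes on $D$, start
from Corollary~\ref{cor:main} instead.
\end{proof}

The walk of Section~\ref{sec:example} satisfies the assumptions with
$\alpha=\beta=1$, $c=1/2$ and $C=e$. By \eqref{eq:example}, the order $n^2$ is
optimal.

\section{Conclusions and future work}
LSTD achieves relative accuracy because a chain can pass many times between two
states only if their values nearly agree. Our proof of this fact uses only
transience and the inequalities $0\le S^\tau u\le u$. It does rely on the chain
hitting individual states, so continuous state spaces would require a count of
passages between sets. We have also not addressed finite sample bounds, for
which the exact identity \eqref{eq:error} is a natural starting point.

\appendix
\section{Proofs of main results}\label{sec:proofs}

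\begin{proof}[Proof of \eqref{eq:clt} in Theorem~\ref{thm:main}]
Let $\bar\delta(k)$ be the average of $\delta$ over the $M_k$ trajectories that
start at $k$, so that
$\bar\delta=\sum_{t=0}^{\tau-1}\tilde S^tR_D+\tilde S^\tau u-u$ on $D$. Since
$\tilde u=u$ on $\Dc$, equation \eqref{eq:lstd} is equivalent to
\begin{equation}\label{eq:error}
(I-\tilde S_D^\tau)(\tilde u-u)=\bar\delta\quad\text{on }D.
\end{equation}
By the law of large numbers, almost surely $M_k/M\to\mu(k)>0$ and
$\tilde S_D^\tau\to S_D^\tau$. Hence $\tilde u$ is defined for all large $M$,
and $(I-\tilde S_D^\tau)^{-1}\to G$.

The vector $(M_k\bar\delta(k))_{k\in D}$ is a sum of $M$ independent copies of
$(\delta\,\mathbf 1_{\{Z_0=k\}})_{k\in D}$. This last vector is bounded, has
mean zero and has at most one nonzero entry, so its covariance matrix is
diagonal, with entries $\mu(k)\E_k[\delta^2]$. The central limit theorem and
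Slutsky's theorem give
\[
\sqrt M\,\bar\delta\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),\qquad
\Sigma=\operatorname{diag}\bigl(\E_k[\delta^2]/\mu(k)\bigr)_{k\in D}.
\]
By \eqref{eq:error} and Slutsky's theorem again, $\sqrt M(\tilde u-u)$
converges to $\mathcal N(0,G\Sigma G^{\mathsf T})$ on $D$. The $i$th coordinate
is \eqref{eq:clt}.
\end{proof}

Next we prove \eqref{eq:key}. Taking $R=\mathbf 1_{\{j\}}$ recovers Lemma~2 of
\citet{CW}.

\begin{lem}\label{lem:key}
For all $i,k\in D$ and $\ell\in[n]\setminus\{k\}$,
\[
G(i,k)\,Q^\tau(k,\ell)\,|u(\ell)-u(k)|\le u(i).
\]
\end{lem}

\begin{proof}
Let $h(x,y)=\prob_x[Y_t=y\text{ for some }t\ge0]$, and put $a=h(k,\ell)$ and
$b=h(\ell,k)$. Since $k$ is transient, $ab<1$.

Let $N$ be the number of \emph{passages} of $Y$ from $k$ to $\ell$, that is,
the number of visits to $k$ after which $Y$ reaches $\ell$ before returning to
$k$. Each visit to $k$ starts a passage with probability $Q^\tau(k,\ell)$, so
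$\E_i[N]=G(i,k)Q^\tau(k,\ell)$. On the other hand, $N\ge m$ exactly when the
path of $Y$ contains $k,\ell,\dots,k,\ell$ ($m$ pairs) as a subsequence. By the
strong Markov property this has probability $h(i,k)\,a\,(ba)^{m-1}$. Summing
over $m\ge1$,
\begin{equation}\label{eq:count}
G(i,k)\,Q^\tau(k,\ell)=h(i,k)\,\frac{a}{1-ab}.
\end{equation}

By \eqref{eq:bellman} we have $S^\tau u\le u$, so $u(Y_t)$ is a nonnegative
supermartingale. If $H=\min\{t\ge0:Y_t=y\}$, optional stopping gives
$u(x)\ge\E_x[u(Y_{t\wedge H})]\ge\prob_x[H\le t]\,u(y)$. Letting $t\to\infty$,
\begin{equation}\label{eq:harnack}
h(x,y)\,u(y)\le u(x)\qquad\text{for all }x,y\in[n].
\end{equation}
In particular $a\,u(\ell)\le u(k)$ and $b\,u(k)\le u(\ell)$. Thus $a\,u(\ell)$
lies in the interval $[ab\,u(k),\,u(k)]$. So does $a\,u(k)$, and therefore
$a\,|u(\ell)-u(k)|\le(1-ab)\,u(k)$. Combining this with \eqref{eq:count} and
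then \eqref{eq:harnack},
\[
G(i,k)\,Q^\tau(k,\ell)\,|u(\ell)-u(k)|\le h(i,k)\,u(k)\le u(i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:bound} in Theorem~\ref{thm:main}]
Substituting $R_D=u-Su$ in the definition of $\delta$ gives
\[
\delta=\sum_{t=1}^{\tau}\bigl(u(Z_t)-Su(Z_{t-1})\bigr).
\]
Here $Su(Z_{t-1})$ is the conditional mean of $u(Z_t)$ given
$Z_0,\dots,Z_{t-1}$. The summands are therefore orthogonal, and replacing the
conditional mean by the constant $u(k)$ cannot decrease their mean squares:
\begin{equation}\label{eq:tdvar}
\E_k[\delta^2]\le\sum_{t=1}^{\tau}\E_k\bigl[(u(Z_t)-u(k))^2\bigr]
=\sum_{\ell\ne k}\sum_{t=1}^{\tau}S^t(k,\ell)\,\bigl(u(\ell)-u(k)\bigr)^2 .
\end{equation}
Insert this in the formula \eqref{eq:clt} for $\sigma_i^2$. By
Lemma~\ref{lem:key}, each factor $G(i,k)^2(u(\ell)-u(k))^2$ is at most
$u^2(i)/Q^\tau(k,\ell)^2$, which gives \eqref{eq:bound}.
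\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Now $\delta=u(Z_\tau)-u(Z_0)$, so
$\E_k[\delta^2]=\sum_{\ell\ne k}S^\tau(k,\ell)(u(\ell)-u(k))^2$. Use this in
place of \eqref{eq:tdvar}.
\end{proof}

\end{document}
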